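# Rounding half-integral solutions in epitome driven segmentation: on a *short* proof of the factor 4 bound

Claude

*Autonomous unpublished manuscript*

## 1 The Model and its Feasible Solutions

We start from the segmentation model of Motwani, Adluru, Hinrichs, Alexander and Singh [1]. There are $n$ voxels with a neighbor relation $i\sim j$, and each voxel $j$ lies in one histogram bin $b(j)$. Writing $s_b(\mathbf x)=\sum_{j:\,b(j)=b}x_j$, the problem is

$$
\begin{aligned}
\min_{\mathbf x,\mathbf z}\quad&\sum_{i\sim j}c_{ij}z_{ij}+\sum_{j}\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\lambda\sum_b\big(s_b(\mathbf x)^2-2\hat{\mathcal H}_b\,s_b(\mathbf x)\big)\\
\text{s.t.}\quad&|x_i-x_j|\le z_{ij}\quad(i\sim j),\qquad \mathbf x,\mathbf z\ \text{binary}.
\end{aligned}\tag{1}
$$

The weights $c_{ij},w_{j0},w_{j1},\lambda$ and the target counts $\hat{\mathcal H}_b$ are nonnegative. The *linearized model* replaces each product $x_jx_l$ in $s_b(\mathbf x)^2$ by a binary variable $y_{jl}$ subject to

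$$x_j+x_l\le y_{jl}+1.\tag{2}$$

The objective in (1) can be negative, so the analysis in [1] adds $\rho=2\lambda\max_b\hat{\mathcal H}_b$ to the cost of each voxel. **All ratios below refer to this offset energy.** For $\mathbf x\in[0,1]^n$ we write it as $E(\mathbf x)=L(\mathbf x)+Q(\mathbf x)$, where

$$
\begin{aligned}
L(\mathbf x)&=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\sum_j\big(\rho-2\lambda\hat{\mathcal H}_{b(j)}x_j\big),\\
Q(\mathbf x)&=\lambda\sum_b s_b(\mathbf x)^2 .
\end{aligned}
$$

Every summand is nonnegative. (Charging an edge to both of its voxels, as in [1], only rescales $c_{ij}$.) Let $\mathrm{OPT}$ be the minimum of $E$ over $\{0,1\}^n$.

The main theorem of [1] says that rounding every $\frac12$ in a half-integral solution $\mathbf x\in\{0,\frac12,1\}^n$ up to $1$ gives a factor 4 approximation. The argument there compares $E(\lceil\mathbf x\rceil)$ with $E(\mathbf x)$ and treats $\mathbf x$ as optimal. The sense in which $\mathbf x$ is optimal matters, so we separate three statements.

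* For every half-integral $\mathbf x$, we have $E(\lceil\mathbf x\rceil)\le4E(\mathbf x)$. If $\mathbf x$ is optimal for $E$ among half-integral vectors, the approximation factor is in fact 2. One inequality gives both bounds (Section 2).
* If $\mathbf x$ is only optimal for the linear relaxation, through which [1] justifies half-integrality, then a factor 4 guarantee against $\mathrm{OPT}$ is **false**, and so is any other constant factor (Section 3).
* For rational data, a different algorithm achieves factor $\frac43$ in polynomial time (Section 4).

Feasibility needs no case analysis.

**Lemma 1.** *Every binary $\mathbf x$ extends to a feasible solution of (1), and of the linearized model, with objective value $E(\mathbf x)-n\rho$. No feasible extension has a smaller value.*

*Proof.* Take $z_{ij}=|x_i-x_j|$ and $y_{jl}=x_jx_l$. These are the smallest binary values that the constraints allow, and their coefficients are nonnegative. □

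## 2 Obtaining the Constant Factor

The proof in [1] follows the smoothness, data and histogram costs of each voxel through the rounding, by listing cases and counting the labels in its bin. We instead use the fact that $\mathbf x$ is the midpoint of its two roundings.

**Lemma 2.** *Every $\mathbf x\in\{0,\frac12,1\}^n$ satisfies*

$$E(\lceil\mathbf x\rceil)+2E(\lfloor\mathbf x\rfloor)\le4E(\mathbf x).\tag{3}$$

*Proof.* Let $\mathbf u=\lceil\mathbf x\rceil$ and $\mathbf d=\lfloor\mathbf x\rfloor$, so that $\mathbf u+\mathbf d=2\mathbf x$. Both roundings are monotone, so $u_i-u_j$ and $d_i-d_j$ never have opposite signs. Hence $|u_i-u_j|+|d_i-d_j|=2|x_i-x_j|$. The other terms of $L$ are affine, and therefore $L(\mathbf u)+L(\mathbf d)=2L(\mathbf x)$.

Since $s_b(\mathbf u)\ge s_b(\mathbf d)\ge0$, we also have $4s_b(\mathbf x)^2=(s_b(\mathbf u)+s_b(\mathbf d))^2\ge s_b(\mathbf u)^2+2s_b(\mathbf d)^2$. Thus

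$$4E(\mathbf x)\ \ge\ 2L(\mathbf u)+2L(\mathbf d)+Q(\mathbf u)+2Q(\mathbf d)\ \ge\ E(\mathbf u)+2E(\mathbf d).\qquad\square$$

The identity for $L$ is the two-level case of the classical formula that expresses a relaxed cut as an average over level sets [2]; the same principle underlies the rounding in [3]. The offset $\rho$, and the observation that a product of two halves grows fourfold, are due to [1]. Half-integral methods for a squared histogram term appear earlier in [4].

The main result now follows.

**Theorem 1.** *For every $\mathbf x\in\{0,\frac12,1\}^n$, the rounded vector $\lceil\mathbf x\rceil$ gives a feasible solution of (1), and*

$$E(\lceil\mathbf x\rceil)\le4E(\mathbf x).$$

*If $E(\mathbf x)\le\mathrm{OPT}$, in particular if $\mathbf x$ minimizes $E$ over $\{0,\frac12,1\}^n$, then $E(\lceil\mathbf x\rceil)\le2\,\mathrm{OPT}$.*

*Proof.* Feasibility is Lemma 1. In (3), use $E(\lfloor\mathbf x\rfloor)\ge0$ for the first bound and $E(\lfloor\mathbf x\rfloor)\ge\mathrm{OPT}$ for the second. □

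This completes the proof of the main theorem. Nothing in the remaining sections is needed for it.

## 3 Tightness of the Bounds

We now test the two constants and the hypothesis $E(\mathbf x)\le\mathrm{OPT}$. The first two examples use a single voxel with $\hat{\mathcal H}_1=w_{11}=0$ and $w_{10}=w$, so that $E(x)=w(1-x)+\lambda x^2$.

**Example 1:** For $w=0$ and $\lambda=1$, we have $E(1)=1=4E(\frac12)$. This is a one-voxel form of the first example in [1]. The point $\frac12$ is not optimal here, so the example does not conflict with the factor 2.

**Example 2:** For $w=1$ and $1\le\lambda<2$, we have $E(0)=1$, $E(\frac12)=\frac12+\frac\lambda4<1$ and $E(1)=\lambda$. The unique half-integral minimizer is $\frac12$, and rounding it up costs $\lambda\cdot\mathrm{OPT}$. The ratio approaches 2 as $\lambda\to2$.

**Example 3:** Take $n\ge3$ voxels in a single bin, with all $c_{ij},w_{j0},w_{j1}$ zero and $\lambda=\hat{\mathcal H}_1=1$. Then $\rho=2$ and

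$$E(\mathbf x)=(s_1(\mathbf x)-1)^2+2n-1,$$

so $\mathrm{OPT}=2n-1$.

Relax all variables of the linearized model to $[0,1]$. By (2), an optimal solution has $y_{jl}=(x_j+x_l-1)_+$, where $a_+=\max(a,0)$. Put

$$t_j=x_j-\tfrac12,\qquad T=\sum_jt_j,\qquad P=\sum_{j\ne l}(t_j+t_l)_+,$$

where the last sum runs over ordered pairs. The diagonal variables contribute $\sum_j(2t_j)_+=T+\sum_j|t_j|$, so the relaxed objective is

$$-n+(P-T)+\sum_j|t_j|.$$

If one first replaces $x_j^2$ by $x_j$, as in roof duality [5], the relaxed objective is instead $-\frac n2+(P-T)$.

Now $P\ge\max\{0,\,2(n-1)T\}\ge T$, and $P=T$ forces $P=T=0$. In that case the numbers $t_j+t_l$ with $j\ne l$ are nonpositive and sum to zero, so they all vanish. As $n\ge3$, this gives $\mathbf t=\mathbf 0$.

Both relaxations therefore have $\mathbf x=(\frac12,\dots,\frac12)$ as their only optimal $\mathbf x$. Rounding it up gives

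$$\frac{E(\lceil\mathbf x\rceil)}{\mathrm{OPT}}=\frac{n^2}{2n-1}>\frac n2,$$

which exceeds 4 for every $n\ge8$. The reason is that the linear relaxation charges $0$ for a pair of halves, whereas $E$ charges $\frac14$. Its optimum can thus have energy far above $\mathrm{OPT}$.

The three examples prove the following.

**Theorem 2.** *The constants 4 and 2 in Theorem 1 are best possible. Rounding up an optimal half-integral solution of the linear relaxation has an unbounded ratio to $\mathrm{OPT}$.*

## 4 Obtaining a Polynomial Time Guarantee

Theorem 1 does not say how to find a half-integral vector with $E(\mathbf x)\le\mathrm{OPT}$, and Example 3 shows that the linear relaxation need not supply one. However, $E$ is convex on $[0,1]^n$, and Lemma 2 extends to the whole cube.

For a threshold $\theta$, set $x_j^\theta=1$ if $x_j\ge\theta$ and $x_j^\theta=0$ otherwise. We average over thresholds in a subinterval of $[0,1]$, a device that Goemans used for prize-collecting problems [6].

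**Lemma 3.** *Every $\mathbf x\in[0,1]^n$ satisfies*

$$\int_{1/4}^1E(\mathbf x^\theta)\,d\theta\le E(\mathbf x).\tag{4}$$

*Proof.* We have $\int_0^1x_j^\theta\,d\theta=x_j$ and $\int_0^1|x_i^\theta-x_j^\theta|\,d\theta=|x_i-x_j|$. Since $L\ge0$,

$$\int_{1/4}^1L(\mathbf x^\theta)\,d\theta\le\int_0^1L(\mathbf x^\theta)\,d\theta=L(\mathbf x).$$

The function $Q$ is a nonnegative combination of products $x_jx_l$, including those with $j=l$. With $m=\min(x_j,x_l)$, the inequality $(m-\frac12)^2\ge0$ gives

$$\int_{1/4}^1x_j^\theta x_l^\theta\,d\theta=\left(m-\tfrac14\right)_+\le m^2\le x_jx_l.$$

Summing these bounds proves (4). □

For half-integral $\mathbf x$, inequality (4) is exactly (3). To turn it into an algorithm we use one published result: a convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time [7].

**Theorem 3.** *For rational data, a binary vector of energy at most $\frac43\,\mathrm{OPT}$ can be found in polynomial time.*

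*Proof.* Relaxing $\mathbf x$ and $\mathbf z$ to $[0,1]$ turns (1) into a convex quadratic program. By [7], we can compute a minimizer $\mathbf x$ of $E$ over $[0,1]^n$, and it satisfies $E(\mathbf x)\le\mathrm{OPT}$.

As $\theta$ ranges over $[\frac14,1]$, every value of $\mathbf x^\theta$ is attained at one of the at most $n+1$ thresholds in $\{x_1,\dots,x_n,1\}\cap[\frac14,1]$. Return the vector $\hat{\mathbf x}$ of least energy among these. By Lemma 3,

$$\tfrac34E(\hat{\mathbf x})\le E(\mathbf x)\le\mathrm{OPT}.\qquad\square$$

This algorithm solves a convex program in place of the combinatorial step of [1]. The factor $\frac43$ is the exact integrality gap of that program: the single-voxel energy $E(x)=1-x+x^2$ has $\mathrm{OPT}=1$ and $E(\frac12)=\frac34$.
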